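# Computing the Robust Margin of Graph Neural Networks under Arbitrary Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust generalization bounds for graph neural networks allow an adversary to perturb the node features and to replace the graph by any other graph. The empirical term in these bounds therefore involves a minimum over $2^{\binom n2}$ graphs. We determine how accurately this minimum can be computed. For ReLU graph convolutional and message passing networks with normalized adjacency, we compute the robust margin within $\mathcal O\big((B+\epsilon)\,l\sqrt{\Phi/\log n}\big)$ in time nearly linear in the number of nodes $n$. Here $B$ bounds the node features, $\epsilon$ is the attack radius, $l$ is the depth, and $\Phi$ is the spectrally normalized complexity of PAC-Bayesian analysis. The computed value is a certified lower bound, and an attack attaining it within the same error can be built in polynomial time. At every fixed depth, improving this error beyond a constant factor is NP-hard. The main structural fact is that normalized adjacency matrices of unweighted graphs simulate every symmetric nonnegative contraction.

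*Keywords:* robust margin, graph neural networks, semidefinite programming, hardness of approximation

## 1. Introduction

Graph neural networks (GNNs) classify a graph by alternating neighborhood aggregation with nonlinear maps. Two standard architectures are the graph convolutional network (GCN) of Kipf and Welling (2017) and the message passing graph neural network (MPGNN), in the form studied by Garg et al. (2020). Their predictions can be changed by altering either features or edges (Dai et al., 2018; Zügner et al., 2018).

Sun and Lin (2024) analyze both models under an unusually strong attack: the features may move by $\epsilon$, and the adjacency matrix may become anything. For a GCN of depth $l$ and width $h$ trained on $m$ graphs, the leading term of their generalization gap at margin $\gamma$ is

$$
\frac{B+\epsilon}{\gamma}\,l\sqrt{\frac{h\log(lh)\,\Phi}{m}},\qquad \Phi=\prod_{k=1}^l\|W_k\|_2^2\sum_{k=1}^l\frac{\|W_k\|_F^2}{\|W_k\|_2^2}.
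$$

Liang et al. (2026) keep the unrestricted edge attack and refine the dependence on the width. Rewiring does not appear in these gaps, and Sun and Lin suggest that its cost should be sought on the optimization side. It sits in the empirical robust margin, which is a minimum over all graphs.

In this paper we ask how well that minimum can be computed. The answer is governed by the same $\Phi$, with $\log n$ in the role of the sample size. An additive error of order $(B+\epsilon)\,l\sqrt{\Phi/\log n}$ is achievable in nearly linear time, whatever the width (Theorem 4.1). At fixed depth no polynomial-time algorithm has a better order of error unless P = NP (Theorem 4.6).

For a fixed network, our error even decays polynomially in $n$. In contrast, if the adversary may only delete edges, a constant error is already NP-hard for one fixed two-layer GCN. The stronger adversary is thus the easier one to evaluate.

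To obtain the algorithm, we group nodes by their approximate hidden states in all layers. Once the possible states are listed, the sizes of the groups and the propagation between them are subject only to convex constraints, which gives a small semidefinite program. Two difficulties remain. High-degree nodes can have states of size $\sqrt n$, and we handle them by reweighting. Also, the solution has to be realized by an unweighted graph whose own degrees determine its normalization. We do this by prescribing the degrees and sending all surplus edges to a large clique.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-one column vector. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. If $Y$ has $n$ rows, $Y_i$ is its $i$-th row and $\|Y\|_n=\|Y\|_F/\sqrt n$; the corresponding inner product is $\langle\cdot,\cdot\rangle_n$. Maps on row vectors act on matrices row by row. The letters $c,C$ denote positive absolute constants, and $0/0=0$.

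Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 contains the results, and Section 5 discusses their limits.

## 2. Related Work

**Robust Generalization.** Liao et al. (2021) give PAC-Bayesian bounds for GCN and MPGNN. Sun and Lin (2024) extend them to arbitrary rewiring combined with a spectral-norm feature attack. Liang et al. (2026) consider a row-wise feature attack and normalized adjacency. These works bound the generalization gap and leave the empirical term unevaluated.

**Certification under Edge Attacks.** Bojchevski and Günnemann (2019) certify models whose logits are linear in personalized PageRank. Zügner and Günnemann (2020) treat GCN under edge deletions, and Jin et al. (2020) give relaxations for graph classifiers with one convolution. Mixed-integer programming is used for exact verification (Hojny et al., 2024) and for optimizing a trained GNN over input graphs (Zhang et al., 2023).

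**Complexity of Verification.** Sälzer and Lange (2023) show that verifying sum-aggregation graph classifiers over graphs of unbounded size is undecidable. Lu et al. (2025) prove that exact structural robustness is coNP-complete for sum and mean aggregation, using subset sum.

**Origins of the Techniques.** Replacing a graph by a small quotient is the idea behind the approximation schemes of Frieze and Kannan (1999). Levie (2023) develops such regularity arguments for GNNs on dense graphs. Our net uses the counting familiar from Maurey's lemma, and our reweighting is a change of density, as in Banach space theory. Realizing a quotient by regular bipartite graphs is the classical construction of equitable partitions. Lemma 4.2 follows the Frobenius-norm perturbation argument of Sun and Lin (2024).

## 3. Preliminaries

### 3.1 Problem Setup

A sample consists of a graph $G=(X,A)$ and a label $y\in[K]$. Here $X\in\mathbb R^{n\times h_0}$ with $n\ge2$, and $A$ is the adjacency matrix of a simple undirected graph. Let $d_i=1+\sum_jA_{ij}$ and

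$$
(P_G)_{ij}=(A+I)_{ij}/\sqrt{d_id_j}.
$$

This matrix belongs to the set $\mathcal P_n$ of symmetric, entrywise nonnegative $n\times n$ matrices of spectral norm at most one.

**GCN and MPGNN.** Let $l\ge2$ and $t=l-1$. We treat both models through

$$
H_0=X,\qquad H_k=\phi_k\big(XU_k+\rho_k(P_G\psi_k(H_{k-1})W_k)\big),\ k\in[t],\qquad f_w(G)=\tfrac1n\mathbf 1^\top H_tW_l, \tag{1}
$$

where $\psi_1$ is the identity. GCN is the case $U_k=0$, $\rho_k=\psi_k=\mathrm{id}$ and $\phi_k=\mathrm{ReLU}$. MPGNN is the case $W_1=0$.

Put $U_l=0$, $\lambda_k=\prod_{j=k+1}^l\|W_j\|_2$, $\beta_0=1$ and $\beta_k=\|U_k\|_2+\|W_k\|_2\beta_{k-1}$. Define

$$
\Phi=\sum_{k=1}^l\lambda_k^2\big(\|U_k\|_F^2+\beta_{k-1}^2\|W_k\|_F^2\big).
$$

For GCN this is exactly the quantity in the introduction.

**Robust Margin.** An attack is a pair $G'=(X+\Delta,A')$, where $A'$ is any adjacency matrix. We cover two constraints on $\Delta$:

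- the *spectral attack* of Sun and Lin (2024), $\|\Delta\|_2\le\epsilon$;
- the *row-wise attack* of Liang et al. (2026), $\max_i\|\Delta_i\|\le\epsilon$.

The margin and the robust margin are

$$
M(f_w(G),y)=f_w(G)_y-\max_{j\ne y}f_w(G)_j,\qquad RM=\inf_{G'}M(f_w(G'),y).
$$

We write $RM^{\rm rel}$ for the infimum when $P_{G'}$ may be replaced by any $P\in\mathcal P_n$. Clearly $RM^{\rm rel}\le RM$.

### 3.2 Background of the Complexity Analysis

We use two published results.

**Theorem 3.1** (Grötschel et al., 1988; de Klerk and Vallentin, 2016). *Suppose the feasible set of a rational semidefinite program contains a given ball of radius $r$ and lies in a concentric ball of radius $r'$. Then a feasible rational point with value within $\delta$ of the optimum can be found in time polynomial in the input size, $\log(r'/r)$ and $\log(1/\delta)$.*

An instance of three-dimensional matching consists of disjoint sets $V_1,V_2,V_3$ of size $q$ and a set of triples $V_0\subseteq V_1\times V_2\times V_3$. A matching is a set of pairwise disjoint triples.

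**Theorem 3.2** (Petrank, 1994). *There are constants $d_0,\delta_0>0$ with the following property. Among instances where each element lies in at most $d_0$ triples, it is NP-hard to distinguish those with a matching of size $q$ from those whose matchings all have size at most $(1-\delta_0)q$.*

### 3.3 Assumptions

**Assumption 3.3.** Every row of $X$ has norm at most $B$.

This is implied by the condition $\|X\|_2\le B$ of Sun and Lin. Set $B_\epsilon=B+\epsilon\sqrt{\min\{1,h_0/n\}}$ for the spectral attack, and $B_\epsilon=B+\epsilon$ for the row-wise attack. In both cases $\|X+\Delta\|_n\le B_\epsilon\le B+\epsilon$.

**Assumption 3.4.** All widths, including $h_0$ and $K$, are at most $h$.

**Assumption 3.5.** The maps $\phi_k,\rho_k,\psi_k$ are element-wise, 1-Lipschitz and positively homogeneous.

Examples are ReLU, leaky ReLU and the identity. All input numbers, including the slopes of the activations, are rationals with at most $b$ bits.

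## 4. Approximating the Robust Margin

### 4.1 Algorithm for GCN and MPGNN

**Theorem 4.1** (Approximation of the Robust Margin). *Under Assumptions 3.3 to 3.5, and for either attack, a deterministic algorithm computes a number $\underline M$ and an attack $G'$ such that*

$$
\underline M\le RM^{\rm rel}\le RM\le M(f_w(G'),y)\le\underline M+\mathrm{err},
$$

*where*

$$
\mathrm{err}=CB_\epsilon\,l\sqrt\Phi\,\min\Big\{\frac1{\sqrt{\log n}},\ n^{-c/(lh)}\Big\}.
$$

*It computes $\underline M$ in time $n\cdot\mathrm{poly}(l,h,b,\log n)$ and $G'$ in polynomial time.*

In particular, up to $\mathrm{err}$, an adversary who must produce an unweighted graph is as strong as one who may choose any matrix in $\mathcal P_n$.

The proof has three steps. We show that approximate forward passes give approximate margins, that graphs simulate small contractions, and that one semidefinite program lies close to both $RM^{\rm rel}$ and $RM$.

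**Normalization.** It suffices to minimize the pairwise margin $f_y-f_j$ for each $j\ne y$, so we fix $j$. For every $P\in\mathcal P_n$ and admissible $\Delta$, induction gives $\|H_k\|_n\le\beta_kB_\epsilon$. Hence $|f_y-f_j|\le B_\epsilon\sqrt{2\Phi}$, and we may assume $B_\epsilon\Phi>0$. By homogeneity we rescale $(X,\epsilon)$ and $W_l$ so that $B_\epsilon$ and $2\Phi$ lie in $[c,1]$. All margins then lie in $[-1,1]$.

For the forward pass with $X'=X+\Delta$ and $P$, define

$$
J=[\lambda_1W_1,\lambda_1U_1,\dots,\lambda_tU_t],\qquad S=[S_0,\dots,S_t]=X'J,\qquad Z_k=\lambda_kP\psi_k(H_{k-1})W_k .
$$

Put $Z=[Z_1,\dots,Z_t]$. We call the rows of $\Xi=[S,Z]$ the *states* of the nodes. For a state $\xi=(s,z)$, let $\hat W_k=W_k/\|W_k\|_2$ and

$$
\begin{aligned}
F_1(\xi)&=s_0,\qquad F_{k+1}(\xi)=\psi_{k+1}\big(\phi_k(s_k+\rho_k(z_k))\big)\hat W_{k+1}\quad(k\in[t-1]),\\
g(\xi)&=\phi_t(s_t+\rho_t(z_t))\,\hat W_l(e_y-e_j).
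\end{aligned}
$$

The map $F=(F_1,\dots,F_t)$ is $\sqrt2$-Lipschitz, $g$ is 2-Lipschitz, and both are positively homogeneous. Since $\lambda_kH_k=\phi_k(S_k+\rho_k(Z_k))$, model (1) becomes

$$
Z=PF(\Xi),\qquad f_y-f_j=\frac1n\sum_ig(\Xi_i). \tag{2}
$$

Finally, let $\Theta=[X',\Theta^{(1)},\dots,\Theta^{(t)}]$ with $\Theta^{(k)}=P\psi_k(H_{k-1})/\beta_{k-1}$. Let $L$ be block diagonal with blocks $J$ and $\lambda_k\beta_{k-1}W_k$, $k\in[t]$. The matrix $L$ depends only on the weights, and

$$
\Xi=\Theta L,\qquad\|\Theta\|_n^2\le l,\qquad\|J\|_F^2\le\|L\|_F^2\le2\Phi\le1. \tag{3}
$$

**Lemma 4.2.** *Let $\Xi$ satisfy (2) with $P\in\mathcal P_n$. For every $\tilde\Xi=[\tilde S,\tilde Z]$,*

$$
\Big|\frac1n\sum_i\big(g(\Xi_i)-g(\tilde\Xi_i)\big)\Big|\le\sqrt{2l}\,\big(\|S-\tilde S\|_n+\|\tilde Z-PF(\tilde\Xi)\|_n\big).
$$

*Proof.* Let $x_k=\|Z_k-\tilde Z_k\|_n$, $a_k=\|S_k-\tilde S_k\|_n$ and $r_k=\|\tilde Z_k-PF_k(\tilde\Xi)\|_n$, where $k$ indexes layers. Then $x_1\le r_1+a_0$ and $x_{k+1}\le r_{k+1}+a_k+x_k$. The left side is therefore at most

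$$
\sqrt2(a_t+x_t)\le\sqrt2\Big(\sum_{k=0}^ta_k+\sum_{k=1}^tr_k\Big).
$$

Apply Cauchy–Schwarz to each sum. ∎

For the second step, consider disjoint blocks $V_0,\dots,V_p$ of $N$ nodes each. If $Y$ has $p$ rows, let $Y^\uparrow$ have row $Y_u$ at every node of $V_u$, $u\in[p]$, and zero rows on $V_0$. We call $V_0$ the *sink*.

**Lemma 4.3.** *Let $Q\in\mathcal P_p$ and $\zeta\in(0,1)$, and let $N\ge16p^2\zeta^{-5}$ be even. There is a simple graph on $V_0\cup\dots\cup V_p$ whose normalized adjacency matrix $P$ satisfies*

$$
\|PY^\uparrow-(QY)^\uparrow\|_F\le3\zeta\|Y^\uparrow\|_F\quad\text{for all }Y.
$$

*For rational data it can be constructed in polynomial time.*

*Proof.* **Choice of Degrees.** Let $Q'=(1-\zeta)Q$ and $x=(I-Q')^{-1}\mathbf 1=\sum_{i\ge0}Q'^i\mathbf 1$. Then $x\ge\mathbf 1$, $\|x\|\le\sqrt p/\zeta$ and $Q'x=x-\mathbf 1$. Set $k=\lceil2\sqrt{p/\zeta}\,\rceil$ and $v_u=\lceil kx_u\rceil$. Every entry of $Q'\mathbf 1$ is at most $\sqrt p\le k-1$, so

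$$
Q'v\le k(x-\mathbf 1)+Q'\mathbf 1\le v-\mathbf 1 .
$$

Also $v_u\ge k$ and $\|v\|^2\le16p^2\zeta^{-3}\le\zeta^2N$.

**The Graph.** Put $c_{uu'}=\lfloor Q'_{uu'}v_uv_{u'}\rfloor$ and $r_u=v_u^2-1-\sum_{u'}c_{uu'}$. The last display gives $\sum_{u'}c_{uu'}\le v_u(v_u-1)$. Hence all $c_{uu'}$ and $r_u$ are integers in $[0,v_u^2]\subseteq[0,N)$. Place the following edges:

- a $c_{uu'}$-regular bipartite graph between $V_u$ and $V_{u'}$, for $u\ne u'$;
- a $c_{uu}$-regular graph inside $V_u$, which exists because $N$ is even;
- an $r_u$-regular bipartite graph between $V_u$ and $V_0$;
- a clique on $V_0$.

Then $d_i=v_u^2$ on $V_u$, and all sink nodes have a common value $d_i=d\ge N$.

**Error.** On $V_u$ the rows of $PY^\uparrow$ equal $(\bar QY)_u$, where $\bar Q_{uu'}=(c_{uu'}+I_{uu'})/(v_uv_{u'})$. Each entry of $\bar Q-Q'$ has modulus at most $k^{-2}\le\zeta/p$, so $\|\bar Q-Q\|_2\le2\zeta$. On the sink the rows equal $\sum_ur_uY_u/(v_u\sqrt d)$, whose norm is at most $\|v\|\|Y\|_F/\sqrt N\le\zeta\|Y\|_F$. All blocks have the same size, and the claim follows. ∎

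For the third step we list the possible states.

**Types.** Let $T_\kappa=\min\{8^\kappa,(2\kappa+1)^{lh}\}$. Fix a small absolute constant $c_0\le1/100$, and let $\kappa$ be the largest perfect square with $T_\kappa\le n^{c_0}$. For $n$ above an absolute constant $n_0$,

$$
c\max\{\log n,\ n^{c_0/(lh)}\}\le\kappa\le n^{0.01}. \tag{4}
$$

Set

$$
\eta=\sqrt{l/\kappa},\qquad\alpha=l/\sqrt\kappa=\sqrt l\,\eta=\sqrt\kappa\,\eta^2 .
$$

Our goal is an error $\mathcal O(\alpha)$. Until the final proof we assume $n\ge n_0$ and $\eta\le1/3$.

Proposition A.1, applied to $J$, assigns to each node $i$ a point $a$ with $\|X_iJ-a\|\le2/\sqrt\kappa$. We call $a$ the *class* of $i$. At most $T_\kappa$ classes occur; let $\pi_a$ be the fraction of nodes in class $a$. We add an extra class $*$, whose point is $0$, and set $\pi_*=\eta^2$.

Next apply Proposition A.1 to $L$, which has rank at most $lh$. Let $\mathcal N$ be the union of the dilates of the resulting net by $0,1,\dots,\sqrt\kappa$. Its points have norm at most $2\sqrt\kappa$, and

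$$
\operatorname{dist}(\theta L,\mathcal N)\le2(\|\theta\|+1)/\sqrt\kappa\qquad\text{whenever }\|\theta\|\le\sqrt\kappa. \tag{5}
$$

A *type* $\tau$ is a class, with point $a_\tau$, together with a state $\xi_\tau=(s_\tau,z_\tau)\in\mathcal N$. The number of types is $T\le T_\kappa^4\le n^{0.04}$. Let $\mathbf a,\mathbf s,\mathbf z,\mathbf F$ be the matrices with rows $a_\tau,s_\tau,z_\tau,F(\xi_\tau)$. Note that $\|\mathbf F_\tau\|\le3\sqrt\kappa$ and $|g(\xi_\tau)|\le4\sqrt\kappa$.

**The Program.** The variables are masses $\mu\in\mathbb R^T_{\ge0}$, a symmetric matrix $E\in\mathbb R^{T\times T}$ describing propagation, and a matrix $D\in\mathbb R^{T\times h_0}$ describing the feature attack. With $\Lambda=\operatorname{diag}(\mu)$, the constraints are

$$
\sum_{\tau\text{ of class }a}\mu_\tau\le\pi_a\ \text{ for every class }a\text{, including }*,\qquad\sum_{\tau\text{ not of class }*}\mu_\tau\ge1-2\eta^2, \tag{6}
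$$

$$
E\ge0\text{ entrywise},\qquad E\preceq\Lambda, \tag{7}
$$

$$
\begin{pmatrix}\Lambda&D\\D^\top&(\epsilon^2/n)I\end{pmatrix}\succeq0\ \text{ (spectral attack)},\qquad\|D_\tau\|\le\epsilon\mu_\tau\ \text{ (row-wise attack)}. \tag{8}
$$

We minimize

$$
\mathrm{Val}=\sum_\tau\mu_\tau g(\xi_\tau)+\sqrt\kappa\sum_\tau\frac{\|\Gamma_\tau\|^2}{\mu_\tau},\qquad\Gamma=[\Gamma',\Gamma'']=\big[\Lambda(\mathbf a-\mathbf s)+DJ,\ \ \Lambda\mathbf z-E\mathbf F\big].
$$

The matrix $\Gamma$ measures the violation of the forward equations. It is linear in the variables, so the program is convex. If $\mu_\tau=0$, the constraints force $E_\tau$, $D_\tau$ and $\Gamma_\tau$ to vanish.

**Lemma 4.4** (Relaxation). *For every $P\in\mathcal P_n$ and admissible $\Delta$, some feasible point has $\mathrm{Val}\le f_y-f_j+159\alpha$.*

*Proof.* **Reweighting.** Let $\Theta$ and $\Xi$ be as in (3). Put $\omega_i=\max\{1,\|\Theta_i\|/\sqrt\kappa\}$, and call node $i$ *heavy* if $\omega_i>1$. By (3),

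$$
\frac1n\sum_{i\text{ heavy}}\omega_i^2\le\eta^2. \tag{9}
$$

Thus at most $\eta^2n$ nodes are heavy, $\|\omega\|_n\le\sqrt2$, and $\|\omega-\mathbf 1\|_n\le\eta$.

We give node $i$ a type $\tau(i)$. Its class is $*$ if $i$ is heavy, and the class of $i$ otherwise. Its state is a point of $\mathcal N$ nearest to $\Xi_i/\omega_i$. Let $\chi\in\mathbb R^{n\times T}$ have entries $\chi_{i\tau(i)}=\omega_i$ and zeros elsewhere, and set

$$
\Lambda=\chi^\top\chi/n,\qquad E=\chi^\top P\chi/n,\qquad D=\chi^\top\Delta/n.
$$

**Feasibility.** Constraint (6) follows from (9), and (7) follows from $P\in\mathcal P_n$. For the spectral attack, the matrix in (8) dominates $[\chi,\Delta]^\top[\chi,\Delta]/n$. For the row-wise attack, (8) follows from $\omega_i\le\omega_i^2$.

**Value.** Let $\tilde\Xi=[\chi\mathbf s,\chi\mathbf z]$. By (5),

$$
\|\Xi-\tilde\Xi\|_n\le\frac2{\sqrt\kappa}\big(\|\Theta\|_n+\|\omega\|_n\big)\le4\eta .
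$$

Homogeneity gives $F(\tilde\Xi)=\chi\mathbf F$. Hence $\Gamma=\chi^\top Y/n$ with

$$
Y=\big[\chi\mathbf a+\Delta J-\chi\mathbf s,\ \ \chi\mathbf z-PF(\tilde\Xi)\big].
$$

Since $\|X_iJ\|\le1$ and few nodes are heavy, $\|\chi\mathbf a-XJ\|_n\le2/\sqrt\kappa+\eta\le3\eta$. The first block of $Y$ therefore has $\|\cdot\|_n$-norm at most $7\eta$. By (2), the second has norm at most $4(1+\sqrt2)\eta\le10\eta$. The columns of $\chi$ are orthogonal, so Bessel's inequality gives

$$
\sum_\tau\|\Gamma_\tau\|^2/\mu_\tau\le\|Y\|_n^2\le149\eta^2 .
$$

Finally, $\sum_\tau\mu_\tau g(\xi_\tau)=\frac1n\sum_i\omega_ig(\tilde\Xi_i)$. This differs from $\frac1n\sum_ig(\Xi_i)$ by at most

$$
2\|\omega\|_n\|\Xi-\tilde\Xi\|_n+2\|\omega-\mathbf 1\|_n\|\Xi\|_n\le8\sqrt2\,\eta+2\sqrt l\,\eta\le10\alpha .\qquad∎
$$

**Lemma 4.5** (Rounding). *From any feasible rational point one can construct, in polynomial time, an attack with $f_y-f_j\le\mathrm{Val}+39\alpha$.*

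*Proof.* Discard the types of zero mass. Choose an even $N\in[n^{3/4},2n^{3/4}]$, and set

$$
\nu=\frac{N}{(1-2\eta^2)n},\qquad k_\tau=\lfloor\mu_\tau/\nu\rfloor .
$$

For $n_0$ large enough, the bounds $T\le n^{0.04}$ and $\kappa\le n^{0.01}$ give $9\kappa T\nu\le\eta^2$.

**Allocation of Nodes.** Type $\tau$ receives $k_\tau$ blocks of $N$ nodes, which is at most $(1-2\eta^2)n\mu_\tau$ nodes. For a type not of class $*$, we take these nodes from its own class; (6) makes this possible. Call these blocks *ordinary*. Together they contain at least $(1-2\eta^2)(1-2\eta^2-T\nu)n\ge(1-5\eta^2)n$ nodes.

At least $2\eta^2n$ nodes remain. They suffice for the blocks of class $*$ and for one sink block. All other nodes will be isolated. Let $p\le n^{1/4}$ be the number of blocks other than the sink, and let $\tau(u)$ be the type of block $u$.

**The Attack.** Put $\Delta_i=D_\tau/\mu_\tau$ on blocks of type $\tau$, and $\Delta_i=0$ elsewhere. In the row-wise case this is admissible by (8). In the spectral case, the Schur complement of (8) gives

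$$
\Delta^\top\Delta\preceq nD^\top\Lambda^{-1}D\preceq\epsilon^2I .
$$

The matrix $\hat E=\Lambda^{-1/2}E\Lambda^{-1/2}$ is nonnegative and satisfies $\hat E\preceq I$. By Perron–Frobenius, $\|\hat E\|_2\le1$. Define

$$
Q_{uu'}=\frac{\nu E_{\tau(u)\tau(u')}}{\mu_{\tau(u)}\mu_{\tau(u')}} .
$$

Then $Q=O\hat EO^\top$, where $O_{u\tau(u)}=\sqrt{\nu/\mu_{\tau(u)}}$ and the other entries of $O$ vanish. Since $O^\top O=\operatorname{diag}(k_\tau\nu/\mu_\tau)\preceq I$, we have $Q\in\mathcal P_p$. We build the graph by Lemma 4.3 with $\zeta=1/\kappa$, which is allowed because $16p^2\kappa^5\le16n^{0.55}\le N$.

**Its Margin.** Let $P$ and $\Xi=[S,Z]$ belong to this attack. Let $\tilde\Xi$ equal $\xi_\tau$ on blocks of type $\tau$ and zero elsewhere. Put $r_1=\|\Lambda^{-1/2}\Gamma'\|_F$ and $r_2=\|\Lambda^{-1/2}\Gamma''\|_F$.

On a block of type $\tau$, row $i$ of $S-\tilde S$ is $(X_iJ-a_\tau)+\Gamma'_\tau/\mu_\tau$. At all other nodes it is $X_iJ$. At most $5\eta^2n$ nodes lie outside the ordinary blocks, and $k_\tau N/n\le\mu_\tau$. Hence

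$$
\|S-\tilde S\|_n\le2/\sqrt\kappa+\sqrt5\,\eta+r_1\le5\eta+r_1 .
$$

Let $Y_u=\mathbf F_{\tau(u)}$ and $\mathbf F'_\tau=(1-k_\tau\nu/\mu_\tau)\mathbf F_\tau$. For a block $u$ of type $\tau$,

$$
z_\tau-(QY)_u=(\Gamma''+E\mathbf F')_\tau/\mu_\tau .
$$

Moreover $\|\Lambda^{-1/2}E\mathbf F'\|_F\le\|\Lambda^{1/2}\mathbf F'\|_F\le\sqrt{9\kappa T\nu}\le\eta$. Lemma 4.3 contributes a further error of at most $3\zeta\cdot3\sqrt\kappa\le9\eta$. Isolated nodes contribute nothing, since $F(0)=0$. Thus

$$
\|\tilde Z-PF(\tilde\Xi)\|_n\le10\eta+r_2 .
$$

Next, $\sum_\tau(\mu_\tau-k_\tau N/n)\le2\eta^2(1+\eta^2)+T\nu\le4\eta^2$. Together with $|g(\xi_\tau)|\le4\sqrt\kappa$, this gives

$$
\frac1n\sum_ig(\tilde\Xi_i)\le\sum_\tau\mu_\tau g(\xi_\tau)+16\alpha .
$$

By Lemma 4.2, $f_y-f_j$ exceeds the left side by at most

$$
\sqrt{2l}\,(15\eta+r_1+r_2)\le22\alpha+2\sqrt l\sqrt{r_1^2+r_2^2}\le23\alpha+\sqrt\kappa\,(r_1^2+r_2^2).
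$$

Adding the last two displays proves the lemma. ∎

*Proof of Theorem 4.1.* If $n<n_0$ or $\eta>1/3$, return $\underline M=-1$ and any attack. The gap is at most 2, which is within the claimed error for a suitable $C$.

Otherwise, find a feasible point whose value $v_j$ is within $\alpha$ of the optimum. By Lemma 4.4, $v_j-160\alpha$ is a lower bound on $f_y-f_j$ over all $P\in\mathcal P_n$ and admissible $\Delta$. Lemma 4.5 gives an attack with $f_y-f_j\le v_j+39\alpha$. Take $\underline M=\min_{j\ne y}v_j-160\alpha$, and the attack for a minimizing $j$. The gap is at most $199\alpha$. Now (4) and the normalization give the stated error.

**Running Time.** The argument uses spectral norms only as upper bounds. We may therefore replace them by rational upper bounds within a factor $1+1/l$, which increases $\Phi$ by a factor of at most $e^2$. The program then has rational data.

Introduce variables $r_\tau\ge\|\Gamma_\tau\|^2/\mu_\tau$; by Schur complements these are semidefinite constraints. On the feasible set, $\|D_\tau\|^2\le\mu_\tau$ and $\|\hat E\|_2\le1$, so the quotients are $\mathcal O(\kappa)$. We may thus impose $r_\tau\le C\kappa$, which makes the feasible set bounded.

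A strictly feasible point is given by $\mu_\tau=(1-\eta^2)\pi_a/|\mathcal N|$ for $\tau$ of class $a$, all entries of $E$ equal to $\min_\tau\mu_\tau/(2T)$, $D=0$, and $r_\tau=C\kappa/2$ with $C$ large. (If $\epsilon=0$, omit $D$ and (8).) Its slacks are at least $2^{-\mathrm{poly}(l,h,b,\log n)}$, so Theorem 3.1 applies.

Solving the program takes time $\mathrm{poly}(T,l,h,b,\log n)$. Since $T\le n^{4c_0}$, this is at most $n\cdot\mathrm{poly}(l,h,b,\log n)$ for small enough $c_0$. Computing the classes takes one pass over $X$, and there are fewer than $h$ choices of $j$. ∎

### 4.2 Hardness for GCN and MPGNN

The next theorem shows that the rate $1/\sqrt{\log n}$ cannot be improved, even when the features are not attacked.

**Theorem 4.6** (Hardness of Approximation). *There is an absolute constant $\delta>0$ for which the following problems are NP-hard, with $K=2$, $B=2$ and $\epsilon=0$.*

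1. *For any fixed $l\ge2$: given an $l$-layer GCN with $h,\Phi\le C\log n$, distinguish $RM=-1$ from $RM\ge-1+\delta$.*
2. *Given a three-layer ReLU MPGNN with $h,\Phi\le C\log n$, distinguish $RM=-\delta/2$ from $RM\ge\delta/2$.*
3. *For one fixed two-layer GCN, and an adversary who may only delete edges of the input graph: distinguish robust margin $-1$ from robust margin at least $-1+\delta$.*

*Consequently, unless P = NP, there is $c>0$ such that at no fixed depth can $RM$ be computed within $cB_\epsilon\sqrt{\Phi/\log n}$ in polynomial time.*

The proof is in Appendix A.2. The network checks identities of nodes using codewords of length $\mathcal O(\log n)$. The main point is that no pattern of degrees lets the adversary pass these checks fractionally.

### 4.3 Comparison

The certification methods in Section 2 either concern propagation that is linear, use relaxations without a general bound on their gap, or may take exponential time. They also address budgeted attacks, which Theorem 4.1 does not cover. To our knowledge, Theorem 4.1 is the first polynomial-time algorithm with an a priori, vanishing optimality gap for edge attacks on nonlinear GNNs of arbitrary depth. The earlier hardness results concern exact verification. Theorem 4.6 gives a gap, and this gap matches the algorithm up to a constant at each fixed depth.

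The algorithm also evaluates the empirical term of the generalization bounds. Let $\hat R_\gamma$ be the fraction of training graphs with $RM\le\gamma$, and let $\bar R_\gamma$ be the fraction with $\underline M\le\gamma$. Then

$$
\hat R_\gamma\le\bar R_\gamma\le\hat R_{\gamma+\mathrm{err}} .
$$

Any bound containing $\hat R_\gamma$ therefore remains valid with the computable quantity $\bar R_\gamma$ in its place.

The two architectures differ in what can be certified. A GCN outputs zero at $P=0\in\mathcal P_n$, so $\underline M\le0$ and $RM\le\mathrm{err}$. For GCN, the algorithm thus measures how negative the margin can be made and returns a nearly optimal attack. An MPGNN retains its features through the terms $XU_k$, and its robust margin can stay positive as $n$ grows. The algorithm certifies every sample with $RM>\mathrm{err}$ and breaks every sample with $RM<-\mathrm{err}$. By Theorem 4.6(2), the order of this window is optimal.

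## 5. Discussion

We have determined, up to a constant at each fixed depth, the best additive error in terms of $B_\epsilon$, $\Phi$ and $n$ with which the robust margin under arbitrary rewiring can be computed in polynomial time. Nearly linear time already achieves it.

The results are asymptotic. Our constants are very large, and we do not propose the algorithm for graphs of practical size. The proofs use symmetric normalization, mean readout and homogeneous activations, so they cover neither sum aggregation nor Tanh.

Three questions remain open. (i) Is the factor $l$ necessary? (ii) What is the optimal error for networks of width $o(\log n)$? (iii) Does the same threshold hold for all Lipschitz activations?

## Appendix A. Proofs

### A.1 Basic Results

**Proposition A.1.** *Let $L$ have rank at most $r$ and $\|L\|_F\le1$, and let $\kappa\ge1$ be an integer. There is a set of at most $\min\{8^\kappa,(2\kappa+1)^r\}$ rational points, each of norm at most 2, such that every $\theta L$ with $\|\theta\|\le1$ is within $2/\sqrt\kappa$ of one of them. For rational data, each point, and a point close to a given $\theta L$, can be computed in polynomial time.*

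*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L$, and let $v_j$ be its right singular vectors. Write $\theta L=\sum_jx_jv_j$. By Cauchy–Schwarz, $\sum_j|x_j|\le1$. Also $\sum_{j>\kappa}x_j^2\le\sigma_{\kappa+1}^2\le1/\kappa$.

Round the first $\min\{\kappa,r\}$ coefficients toward zero to multiples of $1/\kappa$, and drop the others. The squared error is at most $2/\kappa$. The possible results have norm at most 1. They are indexed by integer vectors of dimension $\min\{\kappa,r\}$ and $\ell_1$-norm at most $\kappa$. There are at most $2^\kappa\binom{2\kappa}{\kappa}\le8^\kappa$ such vectors, and also at most $(2\kappa+1)^r$.

Since $\sqrt2<2$, it is enough to compute the singular value decomposition to polynomially many bits. ∎

### A.2 Proof of Theorem 4.6

**The Instance.** Take an instance from Theorem 3.2. The nodes are all elements and all triples, so $n\le(3+d_0)q$. A *cell* is a set $\{e\}$ or $\{e,a_1,a_2,a_3\}$, where $e=(a_1,a_2,a_3)\in V_0$.

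Let $r$ be the smallest perfect square with $r\ge8\ln n$. Give each element $a$ a codeword $u_a\in\{\pm1\}^r$ such that $\langle u_a,u_{a'}\rangle\le r/2$ for $a\ne a'$. By Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-r/8}\le1/n$ of all words. A greedy search therefore succeeds in polynomial time.

For $j\in[3]$, every node of $V_0\cup V_j$ has a *$j$-label*. An element is its own label, and a triple is labeled by its $j$-th element. The feature vector of a node starts with the indicator of its part among $V_0,\dots,V_3$. Three slots follow. Slot $j$ contains $u_a/\sqrt r$ if the node has $j$-label $a$, and zero if it has no $j$-label. All rows have norm at most 2.

For a nonnegative row vector $p\in\mathbb R^n$, the vector $pX$ consists of the total weights $\sigma_0,\dots,\sigma_3$ of the four parts and of three slots $y_1,y_2,y_3$. Let $\sigma=\sum_{j=0}^3\sigma_j$, and define

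$$
\begin{aligned}
I_j&=\sigma_0+\sigma_j-\|y_j\|_1/\sqrt r,\\
\Pi&=|\sigma_1-\sigma_2|+|\sigma_1-\sigma_3|+\min\{\sigma_1,|\sigma_0-\sigma_1|\},\\
\operatorname{pen}&=\Pi+4(I_1+I_2+I_3).
\end{aligned}
$$

**Lemma A.2.** *We have $0\le\operatorname{pen}\le15\sigma$. Moreover, $\|p-x\mathbf 1_{\mathcal C}^\top\|_1\le5\operatorname{pen}$ for some cell $\mathcal C$ and some $x\ge0$.*

*Proof.* Fix $j$. Let $\omega_a$ be the total weight of the nodes with $j$-label $a$, let $\omega=\sum_a\omega_a=\sigma_0+\sigma_j$, and let $a_j$ maximize $\omega_a$. Then

$$
\frac{\|y_j\|_1^2}{r}\le\|y_j\|^2\le\frac{\omega^2+\sum_a\omega_a^2}{2}\le\omega^2-\frac{\omega(\omega-\omega_{a_j})}2\le\Big(\omega-\frac{\omega-\omega_{a_j}}4\Big)^2 .
$$

Thus $4I_j\ge\omega-\omega_{a_j}\ge0$. The upper bound on $\operatorname{pen}$ follows from $\Pi\le3\sigma$ and $\sum_jI_j\le3\sigma$.

Let $e=(a_1,a_2,a_3)$, which may or may not lie in $V_0$. Every node other than $a_1,a_2,a_3,e$ has some $j$-label different from $a_j$. The total weight $o$ of these nodes is therefore at most $4\sum_jI_j$.

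Suppose the minimum in $\Pi$ equals $\sigma_1$. Then $\sigma_1+\sigma_2+\sigma_3\le3\Pi$, so $p$ is within $3\Pi+o$ of a vector supported on at most one triple.

Otherwise $\sum_{j=0}^3|\sigma_j-\sigma_1|=\Pi$. If $e\in V_0$, then $p$ is within $\Pi+2o$ of $\sigma_1$ times the indicator of $\{e,a_1,a_2,a_3\}$. If $e\notin V_0$, then $\sigma_0\le o$. In that case $\sigma\le4\sigma_1+\Pi\le4o+5\Pi$, and we take $x=0$. ∎

Now consider any graph on these nodes, with normalized adjacency matrix $P$. Call node $i$ *perfect* if its closed neighborhood $N[i]$ is a cell and $d_v=|N[i]|$ for all $v\in N[i]$. The row of $P$ at a perfect node has $\sigma=1$.

**Lemma A.3.** *If row $i$ of $P$ has $\sigma\ge0.99$ and $\operatorname{pen}\le10^{-4}\sigma$, then $i$ is perfect.*

*Proof.* Let $p$ be this row, and take $\mathcal C$ from Lemma A.2. The weight of $p$ outside $\mathcal C$ is at most $0.0005\sigma$. Also $\big|x|\mathcal C|-\sigma\big|\le0.0005\sigma$, so

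$$
\big|p_v-\sigma/|\mathcal C|\big|\le0.001\sigma\qquad(v\in\mathcal C). \tag{10}
$$

In particular $p_v\ge0.249\sigma\ge0.246$ on $\mathcal C$, and so $\mathcal C\subseteq N[i]$. Since $p_v=(d_id_v)^{-1/2}$, the self-loop has weight $p_i=1/d_i\ge p_v^2>0.0005\sigma$. Hence $i\in\mathcal C$.

If $|\mathcal C|=1$, then (10) gives $1/d_i>0.98$, so $d_i=1$. If $|\mathcal C|=4$, then $d_i\ge4$ and $1/d_i\ge0.246$, so $d_i=4$ and $N[i]=\mathcal C$. For $v\in\mathcal C$, (10) then gives $d_v=4(p_i/p_v)^2\in(3.9,4.1)$, and hence $d_v=4$. ∎

**Lemma A.4.** *If at most $k$ nodes are not perfect, the instance has a matching of size at least $q-5k$.*

*Proof.* If $a\in V_1$ is perfect, then $N[a]$ is a four-element cell and all its nodes have $d_v=4$. Each imperfect node thus lies in at most four such sets. So for at least $q-5k$ elements $a\in V_1$, all nodes of $N[a]$ are perfect.

Fix such an $a$, and let $e$ be the triple in $N[a]$. For each $v\in N[a]$, the set $N[v]$ is a four-element cell containing $e$. There is only one such cell, so $N[v]=N[a]$. Hence $N[a]$ is a connected component. Different elements $a$ give different components, and therefore disjoint triples. ∎

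*Proof of Theorem 4.6.* **The Network.** For nonnegative arguments,

$$
\min\{\sigma_1,|\sigma_0-\sigma_1|\}=|\sigma_0-\sigma_1|-\mathrm{ReLU}(\sigma_0-2\sigma_1).
$$

Also $|x|=\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)$. Hence $(\sigma,\operatorname{pen})=\mathrm{ReLU}(pXW)W'$ for matrices $W,W'$ with $6r+\mathcal O(1)$ hidden units. Each row and column of $W$ has $\mathcal O(1)$ nonzero entries, all bounded, so $\|W\|_2=\mathcal O(1)$ and $\|W\|_F^2=\mathcal O(r)$. The matrix $W'$ has $6r$ entries equal to $-4/\sqrt r$ and $\mathcal O(1)$ other nonzero entries, all bounded. Thus $\|W'\|_F=\mathcal O(1)$.

Let $\boldsymbol\sigma=P\mathbf 1$ and $\mathbf{pen}$ be the vectors of these two values over the rows of $P$. Both are nonnegative, so later ReLUs do not change them.

For $l\ge3$, take $W_1=W$, $W_2=W'$ and $W_k=I_2$ for $2<k<l$. Let the readout map $(\sigma,\operatorname{pen})$ to $(\operatorname{pen}-\sigma,0)$. For $l=2$, merge $W'$ into the readout. In either case $h=\mathcal O(r)$ and $\Phi=\mathcal O(r+l)$. The margin for $y=1$ is $-\mathcal V$, where

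$$
\mathcal V=\langle P^{t-1}\mathbf 1,\ \boldsymbol\sigma-\mathbf{pen}\rangle_n\le\langle\mathbf 1,P^t\mathbf 1\rangle_n\le1 .
$$

**Completeness.** Given a perfect matching, make the four-element cell of each matched triple a clique, and isolate the other triples. Then $P\mathbf 1=\mathbf 1$ and $\mathbf{pen}=0$. Hence $\mathcal V=1$ and $RM=-1$.

**Soundness.** Suppose some graph has $\mathcal V\ge1-\delta$, where $\delta\le1$. Then

$$
\langle\mathbf 1,P^t\mathbf 1\rangle_n\ge1-\delta,\qquad\langle P^{t-1}\mathbf 1,\mathbf{pen}\rangle_n\le\delta,\qquad\|\boldsymbol\sigma\|_n\ge\|P^t\mathbf 1\|_n\ge1-\delta .
$$

We have $(x-x^{t-1})^2\le4(1-x^t)$ on $[-1,1]$. Indeed, for $x\ge0$, both $x$ and $x^{t-1}$ lie in $[x^t,1]$. For $x<0$, use symmetry when $t$ is even, and $1-x^t\ge1$ when $t$ is odd. The spectral theorem now gives $\|\boldsymbol\sigma-P^{t-1}\mathbf 1\|_n\le2\sqrt\delta$. Since $\|\mathbf{pen}\|_n\le15$,

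$$
\langle\boldsymbol\sigma,\mathbf{pen}\rangle_n\le\delta+30\sqrt\delta\le31\sqrt\delta .
$$

Let $k$ be the number of imperfect nodes. By Lemma A.3, each of them satisfies $\sigma^2\le0.99+10^4\sigma\operatorname{pen}$, while perfect nodes have $\sigma=1$. Averaging gives

$$
1-2\delta\le\|\boldsymbol\sigma\|_n^2\le1-\frac{k}{100n}+31\cdot10^4\sqrt\delta .
$$

Thus $k\le4\cdot10^7\sqrt\delta\,(3+d_0)q$. For a small absolute $\delta$, Lemma A.4 produces a matching larger than $(1-\delta_0)q$. Together with Theorem 3.2, this proves part 1. The final assertion follows because $B_\epsilon\sqrt{\Phi/\log n}=\mathcal O(1)$ on these instances.

**MPGNN.** Take all activations to be ReLU and let $U_1=[I,-I]$. Let $W_2$ be $W$ stacked above $-W$, so that $H_1W_2=XW$. Add one hidden unit to the second layer. It receives no messages, and through $U_2$ it reads the sum of the four indicator coordinates, which is always 1. The other columns of $U_2$ are zero.

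A readout of bounded norm now gives the margin $1-\delta/2-\mathcal V$, with $\mathcal V$ as in the two-layer GCN. Again $h,\Phi=\mathcal O(r)$. This proves part 2.

**Edge Deletions.** Let the input graph be the union of the cliques on all four-element cells. It has bounded degree and contains the graph used for completeness. Lemma A.2 needs separated codewords only for labels that occur together in the support of a row. Under deletions, that support lies in one closed neighborhood of the input graph.

Each element therefore has to be separated from only $\mathcal O(1)$ others. Color the elements greedily with a fixed number of colors, and assign one codeword to each color. Then $r$ is a constant and the two-layer network is fixed. The rest of the argument is unchanged, which proves part 3. ∎
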